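\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp NP-Hardness of Robust Subspace Recovery\\ and Applications to Confidence Ellipsoids}
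\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many outliers an efficient algorithm can tolerate when it fits a subspace or an ellipsoid to arbitrary points in $\R^d$. Suppose that all but an $\alpha$ fraction of the points lie in a subspace of codimension $\gamma d$. This structure can be detected in polynomial time when $\alpha\le\gamma$. Hardt and Moitra gave evidence that the threshold cannot be improved, and Gao, Shan, Srinivas and Vijayaraghavan deduced a lower bound for minimum volume ellipsoids with outliers. Both results assume the Small Set Expansion conjecture.

Our main result is that the problem is NP-hard, under randomized reductions, for \emph{all} constants $\alpha>\gamma$. It is hard even to distinguish such a point set from one in general position. We deduce that it is NP-hard to find an ellipsoid with miscoverage $\alpha'$ whose volume is within a factor $\beta^{(\alpha/\alpha'-\eta)d}$ of the best $\beta$-conditioned ellipsoid with miscoverage $\alpha$. This holds for all constants $0<\alpha<\alpha'<1$ and $\eta>0$, with $\beta=\poly(d)$. Hence the tradeoff between volume and coverage achieved by Gao et al.\ is optimal up to an absolute constant in the exponent.

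The proof constructs a polynomial size PCP whose queries are nearly pairwise independent in the spectral sense. It encodes a witness by the minors of a matrix, and needs no proof composition. The resulting gap in rank is then amplified all the way to the threshold.
\end{abstract}

\section{Introduction}

Many tasks in robust statistics ask for a small set of a given shape that contains most of the data. In \emph{robust subspace recovery}, the input is a list $a_1,\dots,a_n\in\R^d$ for which some unknown subspace $V$ satisfies
\begin{equation}\label{eq:rsr}
\dim V\le(1-\gamma)d\qquad\text{and}\qquad |\{i:a_i\in V\}|\ge(1-\alpha)n .
\end{equation}
We would like to find $V$, or at least some proper subspace that contains many of the points. Hardt and Moitra~\cite{HM} identified $\alpha=\gamma$ as a natural threshold. They recover $V$ when $\alpha<\gamma$, under a general position assumption. Just beyond the threshold, they prove hardness assuming the Small Set Expansion (SSE) conjecture~\cite{RS}.

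A quantitative form of the problem is to compute Rousseeuw's \emph{minimum volume ellipsoid}~\cite{Rou}, the smallest ellipsoid containing a $1-\alpha$ fraction of the points. Call an ellipsoid \emph{$\beta$-conditioned} if its longest axis is at most $\beta$ times its shortest, and call the fraction of points outside it its \emph{miscoverage}. Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV} recently gave a polynomial time algorithm with the following guarantee. If a $\beta$-conditioned ellipsoid $E^\star$ has miscoverage $\alpha$, and $\alpha'$ is at least a large constant times $\alpha$, it finds an ellipsoid $E$ with miscoverage at most $\alpha'$ and
\begin{equation}\label{eq:gssv}
\vol(E)^{1/d}\le(4\beta)^{O(\alpha/\alpha')}\,\vol(E^\star)^{1/d}.
\end{equation}
They also show that some power of $\beta$ is necessary when $\alpha'$ is slightly larger than $\alpha$. This lower bound builds on~\cite{HM} and again assumes SSE.

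There is a reason why SSE appears in both places. An ordinary gadget reduction lets a solution spend its whole budget of dimensions on one part of the instance and ignore the rest. The same obstacle is familiar from graph bisection and densest subgraph~\cite{Khot}. The NP-hardness results that we know of for subspace recovery concern hyperplanes~\cite{Kha,BGLR}, and say nothing when $\gamma$ is a constant.

\begin{tcolorbox}
\begin{question*}
Is robust subspace recovery NP-hard as soon as $\alpha>\gamma$? Is it NP-hard to improve on the tradeoff~\eqref{eq:gssv}?
\end{question*}
\end{tcolorbox}

\subsection{Our Results}

We answer both questions affirmatively. A list of vectors in $\R^d$ is in \emph{general position} if every $d$ of them are linearly independent.

\begin{theorem}[Robust subspace recovery]\label{thm:main}
Fix $0<\gamma<\alpha<1$ and an integer $K>1/(1-\alpha)$. Given $n=Kd$ vectors in $\Q^d$, it is NP-hard under randomized polynomial time reductions to distinguish the following cases.
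\begin{itemize}
\item YES: Some subspace of dimension at most $(1-\gamma)d$ contains at least $(1-\alpha)n$ of the vectors.
\item NO: The vectors are in general position.
\end{itemize}
\end{theorem}

For example, suppose that $49\%$ of the points lie in a subspace of half the dimension. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm can always find even a hyperplane containing $1\%$ of them.

\paragraph{The threshold is exact.} The function $S\mapsto\rk\{a_i:i\in S\}-|S|/K$ is submodular, so it can be minimized over the nonempty proper subsets of $[n]$ in polynomial time~\cite{GLS}. In the NO case this minimum is positive. In the YES case with $\alpha\le\gamma$ it is not. So the problem in Theorem~\ref{thm:main} is in $\mathsf P$ for every pair of constants $\alpha,\gamma$ that the theorem does not cover.

Our second result concerns ellipsoids. Write $\mathrm{rad}(E)$ for the radius of the ball that has the same volume as $E$. It is proportional to $\vol(E)^{1/d}$.

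\begin{theorem}[Confidence ellipsoids]\label{thm:ell}
Fix $0<\alpha<\alpha'<1$ and $\eta>0$, and let $\beta=d^{C}$ for any sufficiently large constant $C$. Given points in $\Q^d$ and a number $R>0$, it is NP-hard under randomized polynomial time reductions to distinguish the following cases.
\begin{itemize}
\item YES: Some $\beta$-conditioned ellipsoid $E^\star$ with miscoverage at most $\alpha$ has $\mathrm{rad}(E^\star)\le R$.
\item NO: Every ellipsoid $E$ with miscoverage at most $\alpha'$ has $\mathrm{rad}(E)>\max(1,\beta^{\alpha/\alpha'-\eta})\,R$.
\end{itemize}
\end{theorem}

Thus the exponent in~\eqref{eq:gssv} has the right order throughout its range of constants $\alpha,\alpha'$. As $\alpha'\to\alpha$, the lower bound approaches the factor $\beta$ that one loses by ignoring shape and using a ball.

Both theorems rest on the following probabilistically checkable proof (PCP). Every reduction in this paper starts from a $3$-uniform hypergraph on $N$ vertices. In the YES case its vertices can be $2$-colored with no monochromatic edge, and in the NO case they cannot. Deciding this is NP-complete~\cite{Lov}. We write $\mu$ for the uniform probability measure on a finite set, unless another measure is specified.

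\begin{theorem}[PCP with pairwise mixing queries]\label{thm:pcp}
There are absolute constants $q$ and $\eps_0>0$ such that for every $\lambda>0$ there is a deterministic polynomial time reduction with the following properties. It outputs a set $X$ with $|X|\ge N$ and a list of tests on a table $\Pi:X\to\{0,1\}$. Each test applies a predicate to the entries at $q$ positions $x_1,\dots,x_q$.
\begin{itemize}
\item YES: Some table with exactly $|X|/2$ ones passes every test.
\item NO: Every table fails at least an $\eps_0$ fraction of the tests.
\item Mixing: For a random test, each $x_i$ is uniform in $X$, and $|\Pr[x_i,x_j\in S]-\mu(S)^2|\le\lambda$ for all $i\ne j$ and all $S\subseteq X$.
\end{itemize}
\end{theorem}

What matters here is that $q$ and $\eps_0$ do not depend on $\lambda$.

\subsection{Technical Overview}

\paragraph{Why mixing helps.} Rank functions are submodular, while the rejection probability of a PCP, as a function of the set $S$ of ones, is not. We repair this by adding a large concave quadratic function of the queried bits. By mixing, the added term depends only on $\mu(S)$, up to an error $O(\lambda)\ll\eps_0$. So the gap of the PCP survives as a constant factor gap in the least rank of a set of measure $1/2$.

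\paragraph{Encoding by minors.} Queries can be made to mix by reading each bit through self-correction. To do this with $O(1)$ queries, we need a code of polynomial length whose codewords have constant degree along a pseudorandom set of directions. The usual multilinear extension in $k\approx\log N$ variables has degree $k$. We replace its monomials by the principal minors of a $k\times k$ matrix. A minor also has large degree, but it is \emph{affine along every rank one direction}.

The space of all matrices is too large, so we restrict to a subspace of dimension $O(k)$. Algebraic geometry codes supply such a subspace that contains the diagonal matrices and is spanned by a pseudorandom set of rank one matrices. The Laplace expansion then certifies that the constraints hold on the Boolean diagonal matrices.

\paragraph{From a constant gap to the threshold.} Tensor powers make the gap in rank as large as we like, but they shrink the planted set to a tiny measure $\delta$. We restore its measure by passing to unordered tuples of about $1/\delta$ elements. The analysis is a short martingale argument that uses the symmetry of the tuples. This gives a set of measure about $\alpha$ whose span meets the span of its complement in very few dimensions. Finally, we take a random quotient in which the rank of this set is essentially its measure. In the NO case, Rado's theorem shows that every large enough set spans the quotient.

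\subsection{Related Work}

\paragraph{Robust Subspace Recovery.} Khachiyan~\cite{Kha} proved NP-hardness for hyperplanes. Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR} showed that the least number of points off a hyperplane is NP-hard to approximate within any constant, under randomized reductions. Worst-case bicriteria algorithms appear in~\cite{BK,GSSV}. Lerman and Zhang~\cite{LZ} study Tyler's estimator at the Hardt--Moitra threshold. Jia and Vijayaraghavan~\cite{JV} show that the low-degree heuristic can mispredict the complexity of subspace recovery, which is one more reason to want a reduction.

\paragraph{Hardness with a Cardinality Constraint.} Theorem~\ref{thm:pcp} plays the role of Khot's quasi-random PCP~\cite{Khot}, and the idea of using a mixing query pattern is his. His construction controls all the queries jointly and has size $2^{N^{\eps}}$. Ours controls pairs and has polynomial size. Passing from small sets to large ones through permuted tuples was done for graphs by Raghavendra, Steurer and Tulsiani~\cite{RST}, starting from SSE. We do not prove the SSE conjecture.

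\paragraph{Algebraic PCPs.} Our testing lemma follows the self-correction argument of~\cite{RuS,AKKLR}. It uses small-bias directions as in~\cite{BSVW} and repeated correction as in~\cite{DDHR}. Certifying that a polynomial vanishes by ideal membership goes back to~\cite{BS}, and storing the certificate in one table that is linear in auxiliary variables appears in~\cite{ABSSW}. Golowich~\cite{Gol} used low rank matrices to build expanding Cayley complexes. The ingredient that we have not seen elsewhere is the encoding by minors on a matrix space of linear dimension.

\section{The PCP and its Analysis}\label{sec:pcp}

Throughout this section,
\[
Q=2^{18},\qquad \lambda_0=\frac1{6Q^2},\qquad \rho=\lambda_0^2,\qquad \eps_0=\rho^2,\qquad k=\lceil\log_2N\rceil .
\]
We may assume $\lambda\le\lambda_0/4$.

\subsection{A small space of matrices}

\begin{fact}[\cite{GS,SAKSD}]\label{fact:ag}
For every $\lambda>0$ there is a finite field $\F$ of characteristic two and an algorithm that, in time $\poly(k)$, outputs a generator matrix of a $k$-dimensional linear code in $\F^\Delta$, where $\Delta=O_\lambda(k)$, with the following property. Every nonzero linear combination of coordinatewise products of two codewords has at most $\lambda\Delta$ zero coordinates.
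\end{fact}

Indeed, let $|\F|=\ell^2$. The $i$th Garcia--Stichtenoth curve has genus at most $\ell^i$, and has $\Delta=\ell^i(\ell-1)$ rational points besides a point $P_\infty$. Its one-point codes can be constructed in polynomial time. Take the least $i$ with $\ell^i\ge k$, and evaluate a $k$-dimensional subspace of the Riemann--Roch space $L(2\ell^iP_\infty)$. Products lie in $L(4\ell^iP_\infty)$, whose nonzero members have at most $4\ell^i$ zeros. So it suffices that $4/(\ell-1)\le\lambda$.

Put the generator matrix in systematic form, so that its columns $g_1,\dots,g_\Delta\in\F^k$ include the standard basis. Define
\[
v_j=g_jg_j^\top,\qquad Y=\mathrm{span}_\F\{v_1,\dots,v_\Delta\}\subseteq\F^{k\times k}.
\]
Then $|Y|=\poly(N)$, and $Y$ contains all diagonal matrices. The values of an $\F$-linear functional on $v_1,\dots,v_\Delta$ form a combination of products of codewords. Hence a nonzero functional on $Y$ vanishes on at most a $\lambda$ fraction of the $v_j$.

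\begin{definition}[Flats]
A \emph{flat} in a finite $\F_2$-vector space $Z$ is an $\F_2$-linear map $W:\F_2^{18}\to Z$. A function $g:Z\to\F_2$ has \emph{degree at most $j$ along $W$ at $x$} if $t\mapsto g(x+Wt)$ is a polynomial of degree at most $j$. We omit ``at $x$'' if this holds for every $x$. A distribution on flats is \emph{$\lambda$-biased} if $|\E\chi(Wt)|\le\lambda$ for every $t\ne0$ and every nontrivial character $\chi$ of $Z$.
\end{definition}

For a $\lambda$-biased distribution and $t\neq0$, let $T_t\phi(x)=\E_W\phi(x+Wt)$. The characters are eigenfunctions of $T_t$. So $T_t$ preserves means, and multiplies the $L_2$ norm of a mean zero function by at most $\lambda$.

A \emph{standard flat} in $Y$ is $t\mapsto\omega(t)v_j$, where $j$ is uniform and $\omega:\F_2^{18}\to\F$ is a uniformly random $\F_2$-linear map. A standard flat in $Y^a\times\F_2^b$ consists of independent standard flats in the copies of $Y$, and an independent uniformly random linear map into $\F_2^b$. A \emph{basic function} on $Y$ is an $\F_2$-linear map $\F\to\F_2$ applied to a fixed minor of the matrix. The empty minor equals $1$.

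\begin{lemma}\label{lem:basic}
The distribution of standard flats is $\lambda$-biased. Every basic function has degree at most one along every standard flat.
\end{lemma}
\begin{proof}
A nontrivial character of $Y$ has the form $(-1)^{\mathrm{Tr}\,\Lambda(M)}$, where $\Lambda$ is a nonzero $\F$-linear functional and $\mathrm{Tr}$ is the field trace. For $t\ne0$ the element $\omega(t)$ is uniform in $\F$, so the character has mean $\Pr_j[\Lambda(v_j)=0]\le\lambda$. Products of spaces follow by independence. Since $v_j$ has rank at most one, any minor of $M+\xi v_j$ is an affine function of $\xi\in\F$.
\end{proof}

\subsection{Testing along biased flats}

In the next two lemmas, $\mathcal W$ is any $\lambda_0$-biased distribution on flats in $Z$, and $W\in\mathcal W$ means that $W$ is in its support.

\begin{lemma}[Distance]\label{lem:dist}
If $g:Z\to\F_2$ has degree at most $17$ along every $W\in\mathcal W$, and $\Pr_x[g(x)\ne0]<1/(2Q)$, then $g=0$.
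\end{lemma}
\begin{proof}
Let $S$ be the support of $g$. We have $\sum_tg(x+Wt)=0$ for all $x$ and $W$. So for $x\in S$ there is always a $t\ne0$ with $x+Wt\in S$. Therefore
\[
\mu(S)\le\sum_{t\ne0}\langle1_S,T_t1_S\rangle\le Q\big(\mu(S)^2+\lambda_0\mu(S)\big).
\]
If $S$ is nonempty, this gives $\mu(S)\ge1/Q-\lambda_0\ge 1/(2Q)$.
\end{proof}

\begin{lemma}[Correction]\label{lem:test}
For $g:Z\to\F_2$, let $B_W(g)$ be the set of $x$ at which $g$ has degree more than $7$ along $W$. Suppose $\mu(B_W(g))\le\rho$ for every $W\in\mathcal W$. Then $g$ agrees, outside a set of measure at most $4\rho$, with a function that has degree at most $7$ along every $W\in\mathcal W$.
\end{lemma}
\begin{proof}
Suppose $\mu(B_W(g))\le\theta\le\rho$ for all $W\in\mathcal W$. We find $g'$ within distance $2\theta$ of $g$ such that $\mu(B_W(g'))\le\theta/2$ for all $W\in\mathcal W$. Since $Z$ is finite, repeating this step proves the lemma.

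Write $B_W=B_W(g)$ and $b(x)=\Pr_W[x\in B_W]$, so that $\E b\le\theta$. Define the \emph{vote}
\[
\nu_W(x)=\sum_{t\ne0}g(x+Wt),
\]
and let $g'(x)$ be its most likely value over $W\sim\mathcal W$. If $x\notin B_W$ then $\nu_W(x)=g(x)$. Thus $\Pr[g'\ne g]\le\Pr[b\ge1/2]\le2\theta$.

Let $W,W'$ be independent. The votes $\nu_W(x)$ and $\nu_{W'}(x)$ both equal $\sum_{t,u\ne0}g(x+Wt+W'u)$, unless $x+Wu\in B_{W'}$ or $x+W'u\in B_W$ for some $u\ne0$. Hence for every $x$,
\begin{equation}\label{eq:vote}
\Pr_{W'}[\nu_{W'}(x)\ne g'(x)]\le\Pr_{W,W'}[\nu_W(x)\ne\nu_{W'}(x)]\le2\sum_{u\ne0}T_ub(x).
\end{equation}

Now fix $W$ and $x$. Suppose some $W'$ satisfies $\nu_{W'}(x+Wt)=g'(x+Wt)$ for all $t$, and $x+W'u\notin B_W$ for all $u\ne0$. Then $g'(x+Wt)=\sum_{u\ne0}g(x+W'u+Wt)$ has degree at most $7$ in $t$. So if $x\in B_W(g')$ there is no such $W'$, and a union bound with~\eqref{eq:vote} gives
\[
1\le2\sum_t\sum_{u\ne0}T_ub(x+Wt)+\sum_{u\ne0}T_u1_{B_W}(x).
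\]
Both $b$ and $1_{B_W}$ take values in $[0,1]$ and have mean at most $\theta$. Their images under $T_u$ therefore have squared norm at most $\theta^2+\lambda_0^2\theta\le2\lambda_0^2\theta$. The right side, as a function of $x$, has norm at most $3Q^2\lambda_0\sqrt{2\theta}$. By Markov's inequality, $\mu(B_W(g'))\le18Q^4\lambda_0^2\theta=\theta/2$.
\end{proof}

\subsection{A certificate of constant degree}

Let $H\subseteq Y$ be the $\F_2$-subspace of diagonal matrices with entries in $\{0,1\}$. Identify the vertices of the hypergraph with distinct elements of $H$. Fix an $\F_2$-linear map $\tau:\F\to\F_2$ with $\tau(1)=1$, and define the basic functions
\[
p_I(M)=\tau(\det M_{I,I}),\qquad I\subseteq[k].
\]
On $H$ they are the multilinear monomials $\prod_{i\in I}M_{ii}$. So every function $H\to\F_2$ extends uniquely to a linear combination of the $p_I$.

Write $y=(M_1,M_2,M_3)\in Y^3$. Every function $H^3\to\F_2$ likewise extends uniquely to a combination of the products $p_{I_1}(M_1)p_{I_2}(M_2)p_{I_3}(M_3)$. Let $\psi$ be the extension of the indicator function of the edges, viewed as ordered triples. Let $\EQ(a,b,c)=(1+a+b)(1+a+c)$, which is $1$ exactly when the three bits are equal. Fix an $\F_2$-linear map $z:Y^3\to\F_2^m$ with kernel $H^3$, where $m=O(k)$.

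Let $\cA_j$ be the $\F_2$-span of the products of at most $j$ basic functions of $M_1$, $M_2$ or $M_3$. By Lemma~\ref{lem:basic}, its members have degree at most $j$ along standard flats. Note that $\psi\in\cA_3$.

\begin{lemma}\label{lem:cert}
If $f:Y\to\F_2$ is the extension of a proper $2$-coloring, then there is $h\in(\cA_6)^m$ such that
\[
\psi(y)\,\EQ\big(f(M_1),f(M_2),f(M_3)\big)=\langle z(y),h(y)\rangle\qquad\text{for all }y\in Y^3.
\]
\end{lemma}
\begin{proof}
Let $\cI_j=\{\langle z,h\rangle:h\in(\cA_j)^m\}$. This linear space contains the product of any member of $\cA_j$ with any $\F_2$-linear functional that vanishes on $H^3$. Also $\cA_i\cI_j\subseteq\cI_{i+j}$.

Let $M$ be one of the three matrices, and write $p_i=p_{\{i\}}$. For $i\in I$, expansion along row $i$ gives
\[
\det M_{I,I}=p_i(M)\det M_{I\setminus i,I\setminus i}+\sum_{j\in I}E_j(M)\det M_{I\setminus i,I\setminus j},
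\]
where $E_i(M)=M_{ii}+p_i(M)$ and $E_j(M)=M_{ij}$ for $j\ne i$. Each $E_j$ is $\F_2$-linear and vanishes on $H$. Expand each $E_j(M)$ in an $\F_2$-basis of $\F$ and apply $\tau$. This gives
\begin{equation}\label{eq:laplace}
p_I\equiv p_i\,p_{I\setminus i}\pmod{\cI_1}.
\end{equation}
It follows that $p_ip_J\equiv p_{J\cup i}\pmod{\cI_2}$ for every $J$. For $i\notin J$ this is~\eqref{eq:laplace}. For $i\in J$, take $I=J$ in~\eqref{eq:laplace}, multiply by $1+p_i$, and use $(1+p_i)p_i=0$. Therefore, for $i\in I$,
\[
p_Ip_J\equiv p_{I\setminus i}\,p_i\,p_J\equiv p_{I\setminus i}\,p_{J\cup i}\pmod{\cI_3}.
\]
Repeating this step gives $p_Ip_J\equiv p_{I\cup J}\pmod{\cI_3}$. The errors are added, so the index $3$ does not grow.

Let $g$ be the left side in the statement. It is a sum of products of at most five functions $p_I(M_a)$. Merging two factors with the same argument changes such a product by a member of $\cA_3\cI_3\subseteq\cI_6$. Hence $g\equiv g'\pmod{\cI_6}$, where $g'$ is a combination of the products $p_{I_1}(M_1)p_{I_2}(M_2)p_{I_3}(M_3)$. Both $g$ and the members of $\cI_6$ vanish on $H^3$. So $g'$ vanishes there too, and $g'=0$ by uniqueness of extensions.
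\end{proof}

\subsection{The verifier}

Let $X=Y^3\times\F_2^{m+2}$. The honest table is
\[
\Pi(y,c)=\big\langle c,\ (1,f(M_1),h(y))\big\rangle ,
\]
with $f,h$ as in Lemma~\ref{lem:cert}. The verifier appears in Figure~\ref{fig:ver}. It makes $q=Q+11(Q-1)$ queries. Its random choices range over a set of size $\poly(N)$, so all tests can be listed in polynomial time.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Verifier}\end{center}
To \emph{read} $\widetilde\Pi(x)$, draw a fresh standard flat $W$ in $X$ and compute $\sum_{t\ne0}\Pi(x+Wt)$. Run the following checks with independent uniform choices, and accept if all of them pass.
\begin{enumerate}
\item Draw $x\in X$ and a standard flat $W$. Check that $\Pi$ has degree at most $7$ along $W$ at $x$.
\item Draw $y,c,c'$. Check that $\widetilde\Pi(y,c)+\widetilde\Pi(y,c')=\widetilde\Pi(y,c+c')$.
\item Draw $M_1,\dots,M_5\in Y$ and $c$. Put $y=(M_1,M_2,M_3)$. For $a=1,2,3$, put $y_a=(M_a,M_4,M_5)$ and $u_a=\widetilde\Pi(y_a,c+(0,1,0))+\widetilde\Pi(y_a,c)$. Check that
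\[
\psi(y)\,\EQ(u_1,u_2,u_3)=\widetilde\Pi\big(y,c+(0,0,z(y))\big)+\widetilde\Pi(y,c).
\]
\end{enumerate}
\end{tcolorbox}
\caption{The verifier of Theorem~\ref{thm:pcp}.}\label{fig:ver}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
\textbf{Completeness.} The honest table has degree at most $7$ along every standard flat. So Check 1 passes, and every read returns the true entry. Check 2 passes by linearity in $c$, and Check 3 passes by Lemma~\ref{lem:cert}. For each $y$ the table is a nonzero linear function of $c$, so exactly half of its entries are ones.

\textbf{Mixing.} Every query has the form $x+Wt$, where $x$ is uniform and independent of $W$. So it is uniform and independent of $W$. Two queries on the same flat differ by $W(t+t')$, and Lemma~\ref{lem:basic} gives the bound. Queries in different checks are independent. Finally, consider queries $x+Wt$ and $x'+W't'$ in different reads. The flats are independent of each other and of $(x,x')$. So the deviation from $\mu(S)^2$ is
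\[
\E\big[(T_t1_S-\mu(S))(x)\cdot(T_{t'}1_S-\mu(S))(x')\big],
\]
which is at most $\lambda^2$ in absolute value by Cauchy--Schwarz.

\textbf{Soundness.} Suppose $\Pi$ fails with probability less than $\eps_0=\rho^2$. Call a standard flat $W$ in $X$ \emph{good} if $\mu(B_W(\Pi))\le\rho$. A random standard flat is good with probability at least $1-\rho$. If we condition the standard flats of any space on an event of probability at least $1-4\rho$, their bias is at most $(\lambda+4\rho)/(1-4\rho)\le\lambda_0$. So Lemmas~\ref{lem:dist} and~\ref{lem:test} apply after any such conditioning.

Lemma~\ref{lem:test} gives a table $\Pi^*$ within distance $4\rho$ of $\Pi$ that has degree at most $7$ along all good flats. A read at a uniform point $x$ returns $\Pi^*(x)$ except with probability $\eps_0+4\rho\le5\rho$. Checks 2 and 3 make at most eight reads each. Hence $\Pi^*$ itself violates each of their two identities with probability at most $41\rho<1/(2Q)$.

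Consider the function $\Pi^*(y,c)+\Pi^*(y,c')+\Pi^*(y,c+c')$. A standard flat in its domain induces three standard flats in $X$. They are all good with probability at least $1-3\rho$, and then the function has degree at most $7$ along the flat. By Lemma~\ref{lem:dist} the function is zero. So $\Pi^*(y,c)=\langle c,G(y)\rangle$ for some $G=(o^*,f^*,h^*):Y^3\to\F_2^{m+2}$.

Call a standard flat $V$ in $Y^3$ good if it is the first part of some good flat $(V,\Gamma)$ in $X$. This has probability at least $1-\rho$. Every coordinate of $G$ has degree at most $7$ along such a $V$, because
\[
\langle c,G(y+Vt)\rangle=\Pi^*(y+Vt,c+\Gamma t)+\Pi^*(y+Vt,\Gamma t).
\]
The table $\Pi^*$ violates the identity of Check 3 exactly when the following function on $Y^5$ is nonzero:
\[
\psi(y)\,\EQ\big(f^*(y_1),f^*(y_2),f^*(y_3)\big)+\langle z(y),h^*(y)\rangle .
\]
A standard flat in $Y^5$ induces four standard flats in $Y^3$, through $y,y_1,y_2,y_3$. They are all good with probability at least $1-4\rho$, and then this function has degree at most $3+2\cdot7=17$ along the flat. By Lemma~\ref{lem:dist} it is zero everywhere. Take $y\in H^3$ to be an edge and $M_4=M_5=0$. Then $\psi(y)=1$ and $z(y)=0$. So $M\mapsto f^*(M,0,0)$ is a proper $2$-coloring.
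\end{proof}

\section{Amplifying a Gap in Rank}\label{sec:amp}

An \emph{arrangement} on a finite set $X$ is an integer matrix in which every column is assigned to an element of $X$. For $S\subseteq X$, let $U_S$ be the real span of the columns assigned to members of $S$, and let $\rk(S)=\dim U_S$. The \emph{direct sum} of arrangements on $X$ is their block diagonal matrix, and it adds their rank functions. From now on, hidden constants may depend on all fixed parameters. Randomized reductions succeed with probability $1-o(1)$.

\subsection{A constant gap}

\begin{lemma}\label{lem:base}
There are constants $p<1/2$ and $c>0$, and a polynomial time reduction that outputs an arrangement on $X$ and numbers $r_1\ge(1+c)r_0>0$ such that:
\begin{itemize}
\item YES: Some $S$ with $\mu(S)=1/2$ has $\rk(S)\le r_0$.
\item NO: Every $S$ with $\mu(S)\ge p$ has $\rk(S)\ge r_1$.
\end{itemize}
The matrix has bounded entries and $O(r_1)$ rows, and $\Omega(N)\le r_1\le\poly(N)$.
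\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:pcp}. Consider a test, and write the indicator of its rejection as $P(u)=\sum_{J\subseteq[q]}\widehat P(J)(-1)^{|u_J|}$, where $|u_J|=\sum_{i\in J}u_i$. Define
\[
\phi_J(l)=\widehat P(J)\big((-1)^l-1\big)+4ql-2l^2,\qquad 0\le l\le|J|.
\]
Since $|\widehat P(J)|\le1$, this function is nondecreasing and concave. Also $\phi_J(0)=0$, and $2^q\phi_J$ takes integer values. So $2^q\phi_J$ is a nonnegative integer combination of the functions $\min(l,b)$, $1\le b\le|J|$.

Assign the Vandermonde column $(1,i,\dots,i^{b-1})$ to the position $x_i$, for each $i\in J$. This arrangement has rank function $\min(|u_J|,b)$, where $u_i=1_S(x_i)$. Take the direct sum of the required copies, over all $b$, all $J$ and all tests. With $w$ equal to $2^q$ times the number of tests, the result has $O(w)$ rows, and
\[
\frac{\rk(S)}{w}=\Pr[1_S\text{ fails}]-\Pr[1_\emptyset\text{ fails}]+\E\sum_J\big(4q|u_J|-2|u_J|^2\big).
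\]
By mixing, the last term is within $C\lambda$ of $g(\mu(S))$. Here $g(\mu)$ is its value for independent bits of mean $\mu$, and $C$ and the polynomial $g$ depend only on $q$. Note that $g(1/2)\ge2$.

Let $a=g(1/2)-\Pr[1_\emptyset\text{ fails}]$, which is computable and lies in $[1,g(1/2)]$. Put $r_0=w(a+\eps_0/3)$ and $r_1=w(a+2\eps_0/3)$. Choose $\lambda$ with $C\lambda\le\eps_0/6$. Choose $p<1/2$ so that $g\ge g(1/2)-\eps_0/6$ on $[p,1/2]$. The YES case follows, as does the NO case for $p\le\mu(S)\le1/2$. Larger sets follow by monotonicity of rank.
\end{proof}

\subsection{A large gap for small sets}

We will use the following observation several times. If a subspace does not contain all of the vectors $u_i$, and the $\xi_i$ are independent and uniform in $\{1,\dots,P\}$, then it contains $\sum_i\xi_iu_i$ with probability at most $1/P$.

\begin{lemma}\label{lem:small}
For every rational $\eps\in(0,1/2)$ there is a rational $\delta\in(0,\eps]$ and a randomized polynomial time reduction that outputs an arrangement on a set $X'$ and an integer $r\le \poly(N)$ such that:
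\begin{itemize}
\item YES: Some $S$ with $\mu(S)=\delta$ has $\rk(S)\le\eps r$.
\item NO: Every $S$ with $\mu(S)\ge\eps\delta$ has $\rk(S)\ge r$.
\end{itemize}
The matrix has at most $\eps r/\delta$ rows, has $|X'|=O(r)$ columns, and has entries bounded by $\poly(N)$.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{lem:base}. For $\bx\in X^j$, let $V^h_\bx=(U_{x_1}+\dots+U_{x_j})^{\otimes h}$. Let $\pi(j,h)$ be the probability that a binomial variable with parameters $j$ and $1-p$ is less than $h$. We claim that in the NO case, for all $\mathcal S\subseteq X^j$,
\begin{equation}\label{eq:tensor}
\mu(\mathcal S)>\pi(j,h)\quad\Longrightarrow\quad\dim\sum_{\bx\in\mathcal S}V^h_\bx\ge r_1^h .
\end{equation}
We use induction on $j$, as in the Sauer--Shelah lemma. The claim is trivial for $h=0$ and vacuous for $j=0<h$. Otherwise, let $\mathcal S_x\subseteq X^{j-1}$ be the section of $\mathcal S$ with first coordinate $x$. If some section has measure more than $\pi(j-1,h)$, we are done by induction. If not, then
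\[
\pi(j,h)=p\,\pi(j-1,h)+(1-p)\,\pi(j-1,h-1),\qquad \pi(j-1,h)\ge\pi(j-1,h-1),
\]
show that $G=\{x:\mu(\mathcal S_x)>\pi(j-1,h-1)\}$ has measure at least $p$. By induction, for each $x\in G$ the sum in~\eqref{eq:tensor} contains $U_x\otimes V'_x$ for some $V'_x$ of dimension at least $r_1^{h-1}$. Choose $\lceil r_1\rceil$ linearly independent vectors $u_i\in U_{x(i)}$ with $x(i)\in G$. The spaces $u_i\otimes V'_{x(i)}$ are independent, which proves~\eqref{eq:tensor}.

Choose $h$ with $(1+c)^{-h}\le\eps$, and put $r=\lceil r_1^h\rceil$. The ambient tensor space has dimension $O(r)$, with a constant independent of $j$. Put $\delta=2^{-j-1}$ and $a=\eps\delta/4$. Since $\pi(j,h)\le j^hp^{j-h}=o(2^{-j})$, we can choose $j$ so that $\pi(j,h)\le a$, $\delta\le\eps$, and the ambient dimension is at most $\eps r/\delta$.

Let $X'$ index $n'=Cr$ independent random columns, where $C$ is a large constant multiple of $1/\delta$. To draw a column, pick $\bx\in X^j$ uniformly. Then combine the tensor products of columns that span $V^h_\bx$, with coefficients uniform in $\{1,\dots,\lceil1/a\rceil\}$.

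In the YES case, each column lies in $U_S^{\otimes h}$ with probability at least $2\delta$, where $S$ is the set from Lemma~\ref{lem:base}. This space has dimension at most $r_0^h\le\eps r$, and with probability $1-o(1)$ it contains $\delta n'$ columns.

In the NO case, \eqref{eq:tensor} shows that a fixed subspace of dimension less than $r$ contains a random column with probability at most $2a$. Suppose $4an'$ columns have rank less than $r\le an'$. Then the span of some fewer than $r$ columns contains $3an'$ of the others. By Chernoff and union bounds, this has probability at most $(eC)^r\exp(-aCr/6)$, which is $o(1)$ for large $C$.
\end{proof}

\subsection{A large gap for sets of prescribed size}

Write $\bar S$ for the complement of $S$, and $\bar\mu(S)=\min(\mu(S),\mu(\bar S))$.

\begin{definition}[Cut functions]
An arrangement and a positive integer \emph{scale} $w$ define the \emph{cut function}
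\[
\kappa(S)=\frac{\dim(U_S\cap U_{\bar S})}{w}=\frac{\rk(S)+\rk(\bar S)-\rk(S\cup\bar S)}{w}.
\]
It is \emph{tame} if the matrix has $O(w)$ rows and columns, and $w$ and the entries are bounded by $\poly(N)$.
\end{definition}

Tameness is what keeps $\beta$ polynomial in Theorem~\ref{thm:ell}. By taking direct sums of copies, we may replace the scale by any polynomially bounded multiple. Direct sums also show that tame cut functions are closed under fixed positive rational combinations, and under averaging polynomially many of them with a common scale and common bounds. Finally, reassigning columns along a map $\varphi:X\to Z$ gives the tame cut function $T\mapsto\kappa(\varphi^{-1}(T))$ on $Z$.

We need the following strengthening of the Efron--Stein inequality for symmetric functions.

\begin{lemma}\label{lem:sym}
Let $F:X^t\to\{0,1\}$ be invariant under permutations of its arguments. For $\bx\in X^{t-1}$, let $S_\bx=\{x:F(\bx,x)=1\}$. For $\sigma\in(0,1)$ and $R=1/(\sigma^3t)$,
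\[
\Var F\le t\,\E_\bx\big[\min(\bar\mu(S_\bx),R)+2\sigma\bar\mu(S_\bx)\big].
\]
\end{lemma}
\begin{proof}
Let $D_i=\E[F\mid x_1,\dots,x_i]-\E[F\mid x_1,\dots,x_{i-1}]$. Then $|D_i|\le1$ and $\Var F=\sum_i\E[FD_i]$.

Fix $x_1,\dots,x_{i-1}$. By symmetry, for each $l\ge i$ the function $D_i(x_1,\dots,x_{i-1},x_l)$ is the projection of $F$ onto the mean zero functions of $x_l$. These $t-i+1$ projections are orthogonal and have equal norms. So $\E_{x_i}D_i^2\le1/(t-i+1)$. If $t-i+1\ge\sigma t$, then $\Pr_{x_i}[|D_i|>\sigma]\le R$ by Markov's inequality.

Now fix the tuple $\bx$ of all arguments other than $x_i$, and let $A$ be the smaller of $S_\bx$ and its complement. Since $\E_{x_i}D_i=0$,
\[
\E_{x_i}[FD_i]\le\E_{x_i}\big[1_A|D_i|\big].
\]
If $t-i+1\ge\sigma t$, this is at most $\sigma\mu(A)+\min(\mu(A),R)$. For the other indices, of which there are fewer than $\sigma t$, it is at most $\mu(A)$. Average over $\bx$ and sum over $i$.
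\end{proof}

\begin{proposition}\label{prop:cut}
Fix $\alpha,\eta\in(0,1)$ and a positive integer $K$. A randomized polynomial time reduction outputs a set $Z$, a probability measure $\mu$ on $Z$ with a common denominator at most $\poly(N)$, and a tame cut function $\kappa$ on $Z$ such that:
\begin{itemize}
\item YES: Some $T$ has $\alpha-\eta\le\mu(T)\le\alpha$ and $\kappa(T)\le\eta$.
\item NO: Every $T$ has $\kappa(T)\ge K\bar\mu(T)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\sigma>0$ be a small rational constant, and apply Lemma~\ref{lem:small} with $\eps=\sigma^4$. We define three tame cut functions on $X'$.

For $x\in X'$, give $x$ the columns of an identity matrix in addition to its own. With scale $r$, the resulting cut function is the rank of the side not containing $x$, divided by $r$. Its average over $x$ is
\[
\kappa_1(S)=\big(\mu(\bar S)\,\rk(S)+\mu(S)\,\rk(\bar S)\big)/r .
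\]
Next, giving the column $(1)$ to each member of a tuple produces the indicator that the tuple meets both $S$ and $\bar S$. Let $\kappa_2$ be the average of this indicator over all tuples of length $1+\lceil1/(\eps\delta)\rceil$, and let $\kappa_3$ be its average over all pairs. Then $\bar\mu\le\kappa_3\le2\bar\mu$. If $\bar\mu(S)\le\eps\delta$, then
\[
\kappa_2(S)\ge\tfrac12\big(1-e^{-\bar\mu(S)/(\eps\delta)}\big)\ge\bar\mu(S)/(4\eps\delta).
\]

Let $t$ be the largest integer with $1-(1-\delta)^t\le\alpha$. For small $\sigma$ we have $t\ge1$. Also $t\delta\le A$, where $A=\ln\frac1{1-\alpha}$. Put $R=1/(\sigma^3t)$ and
\[
\kappa_0=R\kappa_1+4\eps\delta\kappa_2+2\sigma\kappa_3 .
\]
Let $Z$ consist of the multisets of $t$ elements of $X'$, with the measure $\mu$ induced by $t$ independent uniform samples. For $T\subseteq Z$ and $\bx\in(X')^{t-1}$, let $T_\bx$ be the set of $x$ for which the multiset $\{\bx,x\}$ lies in $T$. Define
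\[
\kappa(T)=2Kt\,\E_\bx\,\kappa_0(T_\bx).
\]
This is a tame cut function by the closure properties above.

\textbf{Completeness.} Let $S$ be the set from Lemma~\ref{lem:small}, and let $T$ consist of the multisets that meet $S$. Then $\alpha-\delta\le\mu(T)\le\alpha$. Each $T_\bx$ is $S$ or $X'$, and $\kappa_0(X')=0$. The bound on the number of rows gives $\kappa_1(S)\le2\eps$. Therefore
\[
\kappa(T)\le2Kt\,(2\eps R+4\eps\delta+4\sigma\delta)\le2K(2+8A)\sigma .
\]
Both this and $\delta$ are at most $\eta$ when $\sigma$ is small.

\textbf{Soundness.} If $\bar\mu(S)\ge\eps\delta$, then $\kappa_1(S)\ge1$. Otherwise $4\eps\delta\kappa_2(S)\ge\bar\mu(S)$. So $\kappa_0\ge\min(\bar\mu,R)+2\sigma\bar\mu$. By Lemma~\ref{lem:sym}, $\kappa(T)\ge2K\Var(1_T)\ge K\bar\mu(T)$.
\end{proof}

\section{Intractability of Subspace Recovery}\label{sec:rsr}

We now convert the cut function into points. For the application to ellipsoids, we keep track of norms and determinants.

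\begin{proposition}\label{prop:points}
Fix $\alpha\in(0,1)$, a rational $\eta\in(0,1/4)$ and a positive integer $K$. There is a constant $C_1$ and a randomized polynomial time reduction that outputs $KD$ vectors in $\Q^d$ of norm at most $d^{C_1}$, where $D\ge N$ and $d=(1-2\eta)D$, such that:
\begin{itemize}
\item YES: Some subspace of dimension at most $(1-\alpha+2\eta)D$ contains at least a $1-\alpha$ fraction of the vectors.
\item NO: Among any $D$ of the vectors there are $d$ whose determinant is at least $d^{-C_1d}$ in absolute value.
\end{itemize}
\end{proposition}

The proof uses the following form of Rado's theorem, which we prove in Appendix~\ref{app:rado}.

\begin{lemma}\label{lem:rado}
Let $L_1,\dots,L_m$ be subspaces of a real vector space, each with a finite list of generators. Suppose $\dim\sum_{i\in J}L_i\ge|J|$ for all $J\subseteq[m]$. Draw $u_i\in L_i$ independently by combining the generators with independent coefficients uniform in $\{1,\dots,P\}$. Then for each integer $1\le l\le m$,
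\[
\Pr\big[\dim\mathrm{span}(u_1,\dots,u_m)\le m-l\big]\le\tbinom mlP^{-l}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:points}]
Apply Proposition~\ref{prop:cut}. Take a scale $D\ge N$ for which $\eta D$ and all the numbers $b_z=D\mu(z)$ are integers. Let $B$ be the matrix of the arrangement, with $e$ rows and $m$ columns, of which $m_z$ are assigned to $z$. By deleting rows and adding zero columns, we may assume that $B$ has rank $e$ and that $m_z\ge b_z$. We still have $e,m=O(D)$. Write $m_S$ and $b_S$ for sums over $z\in S$.

\textbf{Construction.} In $\R^e\times\R^m$, let $\cN_0=\{0\}\times\mathrm{rowspace}(B)$. Let $L_z$ be generated by the vectors $(B_i,0)$ and $(0,\mathbf e_i)$, where $B_i$ runs over the columns assigned to $z$ and $\mathbf e_i$ is the $i$th standard basis vector. Put $L_S=\sum_{z\in S}L_z$. Then $L_S+\cN_0$ is the product of a subspace of $\R^e$ of dimension $\rk(S)$ and a subspace of $\R^m$ of dimension $m_S+\rk(\bar S)$. So the whole space has dimension $m$ modulo $\cN_0$, and
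\begin{equation}\label{eq:lift}
\dim(L_S\bmod\cN_0)=m_S+D\kappa(S).
\end{equation}
Draw the following vectors as in Lemma~\ref{lem:rado}, with $P=D^2$:
\begin{itemize}
\item $m_z-b_z$ \emph{local relations} and $Kb_z$ \emph{data vectors} from each $L_z$;
\item $2\eta D$ \emph{global relations} from $\R^{e+m}$, with its standard generators.
\end{itemize}
Let $\cN$ be the span of $\cN_0$ and all the relations. The $m-D+2\eta D$ relations satisfy the hypothesis of Lemma~\ref{lem:rado} modulo $\cN_0$, by~\eqref{eq:lift} and $\kappa\ge0$. So they are independent modulo $\cN_0$ except with probability $m/P=o(1)$. Then $\cN^\perp$ has dimension $d=(1-2\eta)D$.

Compute a rational orthogonal basis $f_1,\dots,f_d$ of $\cN^\perp$ with lengths in $[1,2]$. For each data vector $u$, output $(\langle u,f_i\rangle)_{i\le d}$. This map has kernel $\cN$, and the outputs have norm $\poly(d)$.

\textbf{Completeness.} Let $T$ be the set from Proposition~\ref{prop:cut}, and let $S=\bar T$. A fraction $\mu(S)\ge1-\alpha$ of the data vectors were drawn from $L_S$. This space contains $m_S-b_S$ relations that are independent modulo $\cN_0$. By~\eqref{eq:lift}, its dimension modulo $\cN$ is at most $b_S+D\kappa(S)\le(1-\alpha+2\eta)D$.

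\textbf{Soundness.} Fix the indices of $D$ data vectors, and let $n_S$ be the number of them that belong to members of $S$. Together with the local relations they are $m$ vectors. Since $n_S\le\min(Kb_S,D)$,
\[
n_S-b_S\le KD\bar\mu(S)\le D\kappa(S).
\]
Thus the number $m_S-b_S+n_S$ of these vectors that belong to $S$ is at most the dimension in~\eqref{eq:lift}. By Lemma~\ref{lem:rado}, they have rank more than $m-\eta D$ modulo $\cN_0$, except with probability $2^mP^{-\eta D}$.

Until the rank reaches $m$, each global relation increases it with probability at least $1-1/P$. So the global relations bring the rank to $m$, except with probability $2^{2\eta D}P^{-\eta D}$. A union bound over at most $2^{KD}$ index sets has total failure probability $2^{O(D)}D^{-2\eta D}=o(1)$. Hence every $D$ data vectors span $\R^{e+m}$ modulo $\cN$.

From any $D$ data vectors choose $d$ that form a basis modulo $\cN$. Together with the relations and the $e$ generators of $\cN_0$, they form a nonsingular integer matrix. Its determinant is at least $1$ in absolute value, and is a product of two volumes. One is the volume spanned by the generators of $\cN$, which is at most $D^{O(D)}$ by tameness and Hadamard's inequality. The other is the volume spanned by the projections of the $d$ vectors onto $\cN^\perp$. So the latter is at least $D^{-O(D)}$. Since $\|f_i\|\ge1$, the same bound holds for the determinant of the outputs.
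\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:points} with $4\eta\le\alpha-\gamma$. Append to each vector $D-d$ independent coordinates that are uniform in $\{1,\dots,2^{KD}D^2\}$. This gives $KD$ vectors in $\Q^D$.

In the YES case, a $1-\alpha$ fraction of them lie in a subspace of dimension at most $(1-\alpha+4\eta)D\le(1-\gamma)D$. In the NO case, any $D$ vectors had rank $d$ before the new coordinates were appended. So their determinant is a nonzero polynomial of degree at most $D$ in the new entries. By the Schwartz--Zippel lemma and a union bound, all these determinants are nonzero with probability at least $1-1/D$.
\end{proof}

\section{Application to Confidence Ellipsoids}\label{sec:ell}

As in~\cite{GSSV}, we enclose the planted subspace in a thin ellipsoid, and adjust the coverage by adding points at the origin.

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
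We may assume $\eta<\alpha/\alpha'$. Choose rationals $\theta\in(\alpha',1)$ and $\gamma$ with
\[
\alpha/\alpha'-\eta/2<\gamma<\alpha/\theta,
\]
and an integer $K$ with $2/K\le1-\alpha'/\theta$. Apply Proposition~\ref{prop:points} with outlier fraction $\alpha/\theta$. Take its accuracy parameter small enough that the subspace in the YES case has dimension at most $(1-\gamma)d$.

Replace each output vector $a$ by its multiples $a,2a,\dots,Ka$. Repeat this list a constant number of times and add copies of the origin, so that the multiples make up exactly a $\theta$ fraction of all the points. Let $R=Kd^{C_1}\beta^{-\gamma}$, rounded up to a power of two.

\textbf{Completeness.} All but an $\alpha$ fraction of the points lie in a subspace $V$ of codimension at least $\gamma d$. Let $E^\star$ be centered at the origin, with semi-axes $Kd^{C_1}$ in $V$ and $Kd^{C_1}/\beta$ in $V^\perp$. It is $\beta$-conditioned, contains all the points in $V$, and has $\mathrm{rad}(E^\star)\le R$.

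\textbf{Soundness.} Let $E=\{c+Au:\|u\|\le1\}$ have miscoverage at most $\alpha'$. It contains at least a $1-\alpha'/\theta\ge2/K$ fraction of the multiples. So for at least a $1/K$ fraction of the $KD$ vectors $a$, it contains $ia$ and $i'a$ for some $i\ne i'$. Subtracting shows that each such $a$ equals $2Au$ for some $u$ with $\|u\|\le1$. By Proposition~\ref{prop:points}, some $d$ of these vectors have determinant at least $d^{-C_1d}$ in absolute value. Hadamard's inequality gives $2^d|\det A|\ge d^{-C_1d}$. Therefore
\[
\frac{\mathrm{rad}(E)}{R}=\frac{|\det A|^{1/d}}{R}\ge\frac{\beta^{\gamma}}{4Kd^{2C_1}}>\beta^{\alpha/\alpha'-\eta},
\]
provided that $\beta=d^C$ with $C\eta/2\ge2C_1+1$ and $d>4K$.
\end{proof}

\appendix
\section{Proofs in Section~\ref{sec:rsr}}\label{app:rado}

\begin{proof}[Proof of Lemma~\ref{lem:rado}]
Rado's theorem~\cite{Rado} states that under the hypothesis of the lemma one can choose linearly independent vectors, one from each $L_i$. Let $R_i$ be the largest rank that can be attained by keeping $u_1,\dots,u_i$ and choosing the remaining vectors freely from their subspaces. Then $R_0=m$, and $R_m$ is the rank of $u_1,\dots,u_m$.

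Given $u_1,\dots,u_{i-1}$, fix an optimal completion $u_i^*,\dots,u_m^*$. Replacing $u_i^*$ by $u_i$ lowers the rank by at most one. It does so only if the span of the other $m-1$ vectors contains $u_i$ but not $u_i^*$. A span that misses $u_i^*$ misses some generator of $L_i$, so this has conditional probability at most $1/P$. Thus $R_i\ge R_{i-1}-1$ always, and $R_i<R_{i-1}$ has conditional probability at most $1/P$. If $R_m\le m-l$, a drop occurs at $l$ or more steps. Take a union bound over the sets of $l$ steps.
\end{proof}

\end{document}
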